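# THE HEIGHT OF THE TREE OF SHAPES OF A TWO DIMENSIONAL HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The height of the Fast Level Set Transform tree of pure noise is determined up to constant factors. Let $M$ objects be placed independently and uniformly in a square array of $N$ six connected bins, with $\lambda=M/N\ge(\log N)^4$, and let the array be framed at the median of the Poisson law with mean $\lambda$. Put $\ell=\min\{\sqrt N,\lambda^{2/7}\}$. The expected depth of a random bin has order $\ell$, and the expected height has order $\ell\,(\log(e\sqrt N/\ell))^{5/7}$. For continuous white noise on the same array, framed at its median, the height has order $\sqrt N$ and a Gaussian upper tail. A frame at any other fixed quantile raises the expected height to order $\sqrt N\log N$. The proofs use near-critical percolation. Finally, the largest height of an arbitrary histogram framed by zeros is shown to have order $\min\{N,M^{2/3}\}$.

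## 1. Introduction.

The Fast Level Set Transform (FLST) of Monasse and Guichard [12] arranges the level lines of an image in a tree of shapes. Flenner, Hewer, and Kenney [5] search this tree for the modes of a two dimensional histogram, and they judge each shape against a uniform random background. The cost of their search depends on the height of the tree. They bound the height by the total mass $M$ and remark that they know no better estimate. The question considered here is how tall the tree is when the histogram is drawn from the background model itself.

A single level set of noise is a percolation configuration, and its geometry is well understood. Kesten [9] and Nolin [14] relate near-critical percolation to critical percolation. Nolin and Werner [15] show that a near-critical interface at scale $r$ has length $r^{7/4+o(1)}$. Du, Gao, Li, and Zhuang [4] obtain the relevant arm probabilities up to constant factors. Aizenman [2] shows that $j$ spanning clusters have a probability cost exponential in $j^2$, and Miller, Watson, and Wilson [11] describe the extreme nesting of loops in the critical scaling limit. These results concern one level at a time, while a branch of the FLST tree collects level lines from many dependent levels.

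All the levels are considered together in the physics of random landscapes [8, 10]. Scaling arguments reviewed by Isichenko [8] predict that the level line through a given point reaches distance $r$ with probability of order $1/r$. This prediction is the closest antecedent of the present work, and it suggests a typical depth of order $\sqrt N$. No earlier estimate of the height of the tree in noise was found in the literature.

The exponents can be anticipated as follows. Level lines of diameter $r$ occupy a range of quantiles of width $r^{-3/4}$. Each is bordered by $r^{7/4}$ bins, so it changes about $r$ times across that range. A histogram with $\lambda$ objects per bin has only $\sqrt\lambda\,r^{-3/4}$ gray levels in the range. The two counts agree at $r=\lambda^{2/7}$. The same balance produces the exponent $4/7$ of gradient percolation, predicted by Sapoval, Rosso, and Gouyet [16] and proved by Nolin [13]. The height exceeds the typical depth because of rare locations at which many level lines are concentric. The main task is to control these locations over all scales and levels without losing logarithmic factors.

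The results on noise are proved for six connected, or equivalently hexagonal, bins, because the sharp percolation estimates that are used concern the triangular lattice. They are not proved for the eight and four connected convention of [5]. The result on arbitrary histograms holds under both conventions.

Section 2 fixes notation and states the percolation estimates. Section 3 treats noise, and its main results are Theorems 3.5, 3.6, and 3.7. Section 4 treats arbitrary histograms. Two moment estimates are proved in the Appendix.

## 2. Preliminaries.

### 2.1. The tree of shapes.

A bin is a point of $\mathbb Z^2$. Two bins are neighbors if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. Distances, diameters, and balls refer to the maximum norm $|x|$. Let $\Lambda=\{1,\dots,L\}^2$ and $N=L^2$. For $x\in\Lambda$, let $d(x)$ be the largest integer radius of a ball about $x$ contained in $\Lambda$. A function $h$ on $\Lambda$ is extended by a constant to the *frame* $\mathbb Z^2\setminus\Lambda$.

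**Definition 2.1.** A *shape at level $t$* is a finite connected component of $\{h\le t\}$ or $\{h>t\}$, filled by adding the finite components of its complement. The *depth* $D(z)$ is the number of distinct shapes containing $z$. The *mean depth* and the *height* are
$$\bar D=\frac1N\sum_{z\in\Lambda}D(z),\qquad H=\max_{z\in\Lambda}D(z).$$

Shapes lie in $\Lambda$, and any two are nested or disjoint [3, 12]. Thus $H$ is the height of the tree of shapes rooted at the whole plane.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The notation $f\asymp g$ means $cg\le f\le Cg$, and $\|X\|_k=(E|X|^k)^{1/k}$.

### 2.2. Labels and lifetimes.

Give the bins of $\Lambda$ distinct labels $U_x\in(0,1)$, and give the frame a further label $\beta\in[0,1]$. At *time* $p$, a bin is black if its label is at most $p$, and it is white otherwise. *White noise* means independent uniform labels. Since shapes are unchanged by increasing maps of the values, this covers every continuous noise distribution.

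**Definition 2.2.** Random labels are *admissible* if their restriction to any set of at most $N/2$ bins has density at most $4$ with respect to white noise.

A *random histogram* is obtained by placing $M=\lambda N$ objects independently and uniformly in $\Lambda$. Let $F$ be the Poisson distribution function with mean $\lambda$. The frame is given the median value $\min\{i:F(i)\ge1/2\}$.

**Lemma 2.3.** *There are admissible labels, with $\beta=1/2$, whose shapes at the times $F(0),F(1),\dots$ are the shapes of the random histogram.*

*Proof.* Given $h$, choose the $U_x$ independently and uniformly in $(F(h(x)-1),F(h(x))]$. Then $h(x)\le i$ exactly when $U_x\le F(i)$, and the same holds on the frame. Independent Poisson counts would produce white noise. On $n\le N/2$ bins holding $m$ objects, the density with respect to such counts is
$$\frac{P(\mathrm{Poi}(\lambda(N-n))=M-m)}{P(\mathrm{Poi}(M)=M)}\le (M/2)^{-1/2}\,e\sqrt M<4.\qquad\square$$

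The *inner side* of a shape $S$ is the set of its bins with a neighbor outside $S$. The *outer side* is the set of bins outside $S$ with a neighbor in $S$. Let $T_p(x,n)$ be the event that, at time $p$, a black path and a white path start at neighbors of $x$, avoid $x$, and reach distance $n$ from $x$. This event depends only on the ball of radius $n$ about $x$. For $n=0$ it is the sure event.

**Lemma 2.4.** *Let $S$ be a shape of the labels.*

1. *Both sides of $S$ are connected. The times at which $S$ is a shape are those at which one side is black and the other is white. They form an interval $[\sigma,\tau)$, called the lifetime.*
2. *The inner side contains a bin $x$, called the key bin, with $U_x\in\{\sigma,\tau\}$. Each bin is the key bin of at most two shapes.*
3. *The event $T_{U_x}(x,n)$ holds whenever $n\le\operatorname{diam}(S)/2$. If $S$ touches the frame, it holds for $n=d(x)$.*

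*Proof.* Draw the bins as hexagons. Then $S$ is bounded by a simple closed curve, and following this curve shows that both sides are connected. The description by colors follows from Definition 2.1. Hence $\sigma$ is the largest label on the black side, and $\tau$ is the smallest label on the white side.

One of these labels belongs to a bin $x$ of the inner side. Then $S$ is either the filled black component of $x$ at time $U_x$ or its filled white component just before that time. This proves statement 2.

At time $U_x$, every bin of the two sides other than $x$ has the color it has during the lifetime. Both sides reach the distances in statement 3, so they contain the required paths. $\square$

### 2.3. Percolation estimates.

In this subsection the labels are independent and uniform on all of $\mathbb Z^2$. The *minority color* is black for $p<1/2$ and white for $p\ge1/2$.

Let $G_p(x,w)$ be the event that two paths start at neighbors of $x$, avoid $x$, and satisfy the following conditions at time $p$. The first is black, stays in the *black rectangle* $x+[-w,w]\times[-5w,w]$, and reaches its bottom side. The second is white, stays in the *white rectangle* $x+[-w,w]\times[-w,5w]$, and reaches its top side.

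The following known estimates will be used.

**(P1)** For all $p$ and $n\ge1$, a given square of side $n$ meets a minority path of diameter at least $n$ with probability at most $C\exp(-cn|p-1/2|^{4/3})$.

**(P2)** For all $p$ and $n\ge0$,
$$P(T_p(x,n))\le C(1+n)^{-1/4}\exp(-cn|p-1/2|^{4/3}).$$

**(P3)** There is a constant $w_0$ with the following property. If $w\ge w_0$ and $|p-1/2|\le3w^{-3/4}$, then $p\in[1/4,3/4]$, each color crosses a $4w\times w$ rectangle lengthwise with probability at least $c$, and $P(G_p(x,w))\ge cw^{-1/4}$.

At $p=1/2$, the two arm probability has order $n^{-1/4}$, and the characteristic length at $p$ has order $\xi=|p-1/2|^{-4/3}$ [4, Theorem 1.3 and the paragraph after it]. The crossing estimates, the separation and extension of arms, the stability of arm probabilities at scales $O(\xi)$, and the exponential decay beyond $\xi$ are in [14, Sections 3.2, 4, 6, and 7.4]. These give (P1) and (P3). Estimate (P2) follows by using two arms up to distance $\min\{n/3,\xi\}$ and applying (P1) to the independent annulus with radii $n/2$ and $n$. The Harris and BK inequalities can be found in [7].

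A standard gluing inequality of Kesten is also needed. Let $\mathcal C$ require certain black paths in one region and certain white paths in a disjoint region, at any fixed times. Suppose that the first region avoids the white rectangle and the second avoids the black rectangle. Then
$$P(G_p(x,w)\cap\mathcal C)\ge P(G_p(x,w))\,P(\mathcal C).\tag{1}$$
To see this, condition on the ball of radius $w$ about $x$. The black and white requirements then depend on disjoint sets of labels, and the Harris inequality applies to each color.

For a square $B$ of side $s$, let $V_p(B)$ count the bins $x\in B\cap\Lambda$ for which $T_p(x,\min\{s,d(x)\})$ holds. The next lemma is proved in the Appendix.

**Lemma 2.5.** *For all $p$ and all integers $k\ge1$, $\|V_p(B)\|_k\le Cks^{7/4}$.*

## 3. The height of the tree in noise.

Throughout this section, $L$ is sufficiently large.

### 3.1. An upper bound over all levels.

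In this subsection $\beta=1/2$, so the frame never has the minority color. A large constant $A\ge1$ will be fixed below. For each power of two $s\geq 1$, put
$$I_s=[\tfrac12-As^{-3/4},\ \tfrac12+As^{-3/4}],$$
and partition $\mathbb Z^2$ into a grid of *boxes* of side $s$.

For a box $B$, let $B^*$ be the set of bins within distance $2s$ of $B$. A *crossing of $B$* is a path in $B^*\cap\Lambda$ from a bin within distance $1$ of $B$ to a bin at distance $2s$ from $B$. Three objects are attached to $B$.

- The count $Z(B)$ is the number of $x\in B\cap\Lambda$ such that $U_x\in I_s$ and $T_{U_x}(x,\min\{s,d(x)\})$ holds.
- The count $Q(B)$ is the largest number of disjoint monochromatic crossings of $B$ at time $1/2$.
- The box is *bad* if it has a minority crossing at one of the two endpoints of $I_{2s}$.

All three depend only on the labels in $B^*\cap\Lambda$. Define the weight $X(B)=Z(B)/s+Q(B)$. The next lemma is also proved in the Appendix.

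**Lemma 3.1.** *For each $A$ there is a $\theta>0$ such that, for white noise, $Ee^{200\theta X(B)}\le2$ for all $s$ and $B$.*

Two boxes are adjacent if they share a side or a corner, and a *bad cluster* is a connected component of bad boxes. Fix an integer $k\ge1$ and a box $B_0$. Let $\mathcal A(B_0)$ consist of the boxes within $20\sqrt k+1$ steps of $B_0$, together with every bad cluster whose bounding rectangle contains $B_0$. Put
$$Y(B_0)=\sum_{B\in\mathcal A(B_0)}X(B).$$

**Lemma 3.2.** *The constant $A$ can be fixed so that $\|Y(B_0)\|_k\le Ck$ for all admissible labels, all $k\geq 1$, and all $s\le L/10$.*

*Proof.* Let $E_0$ denote expectation for white noise. Divide the boxes into $100$ classes according to their grid coordinates modulo $10$. Within a class the sets $B^*$ are disjoint. Since $L\ge10s$, they cover at most a fraction $(2/3)^2<1/2$ of $\Lambda$. Hölder's inequality and admissibility therefore give
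$$E\prod_B f_B\le4\prod_B\big(E_0f_B^{100}\big)^{1/100}\tag{2}$$
whenever each $f_B\ge0$ depends only on the labels in $B^*\cap\Lambda$.

Let $Y_1$ be the weight of the $O(k)$ boxes within $20\sqrt k+1$ steps of $B_0$. Equation (2) and Lemma 3.1 give $Ee^{\theta Y_1}\le e^{Ck}$.

Let $Y_2$ be the weight of the bad clusters in the definition of $\mathcal A(B_0)$. For an absolute constant $\mu$, at most $\mu^n$ connected sets of $n$ boxes have a bounding rectangle containing $B_0$. By (P1), a box is bad in white noise with probability at most $C\exp(-cA^{4/3})$. Fix $A$ so large that this is at most $\frac12(2\mu)^{-200}$, and then take $\theta$ from Lemma 3.1. By the Cauchy–Schwarz inequality, the variable $f_B=e^{\theta X(B)}\mathbf 1_{\{B\text{ bad}\}}$ satisfies $(E_0f_B^{100})^{1/100}\le(2\mu)^{-1}$.

Sum (2) over all families of disjoint connected sets $\mathcal K$ whose bounding rectangles contain $B_0$. The result is
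$$Ee^{\theta Y_2}\le4\prod_{\mathcal K}\big(1+(2\mu)^{-|\mathcal K|}\big)\le4\exp\Big(\sum_{n\ge1}2^{-n}\Big)=4e.$$
Finally, $Y(B_0)\le Y_1+Y_2$ and $EY_i^k\le k!\,\theta^{-k}Ee^{\theta Y_i}$. $\square$

The same random weight controls both the number of changes of a level line and the number of concentric lines at one level. The second count adapts Aizenman's argument for spanning clusters [2].

**Theorem 3.3.** *Suppose that the labels are admissible, that $\beta=1/2$, and that only the shapes at times in a fixed set $\mathcal P\subset[0,1]$ are counted. For an integer $k\ge1$, put*
$$\psi(s)=\min\{s,\ |\mathcal P\cap I_s|/\sqrt k\}.$$
*Then, with sums over the powers of two $1\le s\le L/(10\sqrt k)$,*
$$\|D(z)\|_k\le Ck\Big(1+\sum_s\psi(s)\Big),\qquad \|H\|_k\le Ck\Big(1+\sum_s(L/s)^{2/k}\psi(s)\Big).\tag{3}$$

*Proof.* By counting key bins, at most $Ck$ shapes of diameter less than $10\sqrt k$ contain a given bin. Define the *order* of any other shape $S$ to be the largest power of two $s$ such that
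$$\operatorname{diam}(S)\ge10s\sqrt k\quad\text{and}\quad[\sigma,\tau]\subset I_s.$$
The value $s=1$ satisfies both conditions, so the order exists.

Fix $s$ and $z$, and let $B_0$ be the box containing $z$. Let $S$ have order $s$ and contain $z$. Denote by $\mathcal K(S)$ the set of boxes meeting its inner side. This set is connected, has at least $10\sqrt k$ elements, and has a bounding rectangle containing $B_0$. At any time in the lifetime, the minority side of $S$ is connected, lies in $\Lambda$, and has diameter at least $10s$. It therefore contains a crossing of every box of $\mathcal K(S)$.

By maximality of $s$, either $\operatorname{diam}(S)<20s\sqrt k$, or the lifetime contains a time outside $I_{2s}$. In the second case the minority side keeps its color at the nearer endpoint of $I_{2s}$, so every box of $\mathcal K(S)$ is bad. In both cases
$$\mathcal K(S)\subset\mathcal A(B_0).\tag{4}$$

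The shapes of order $s$ containing $z$ are now counted in two ways. First, by Lemma 2.4 and (4), each key bin is counted by $Z(B)$ for some $B\in\mathcal A(B_0)$. There are thus at most $2sY(B_0)$ such shapes.

Second, fix $p\in\mathcal P\cap I_s$ and consider those that are shapes at time $p$. A minority component contains a side of at most two of them, namely its own filling and its hole containing $z$. Different components give disjoint crossings, and these crossings keep their color at time $1/2$. Hence a box $B$ belongs to $\mathcal K(S)$ for at most $2Q(B)$ of the shapes. Each shape uses at least $10\sqrt k$ boxes, so by (4) there are at most $Y(B_0)/\sqrt k$ shapes for this value of $p$.

The number of counted shapes of order $s$ containing $z$ is therefore at most $2\psi(s)Y(B_0)$, simultaneously for all $z\in B_0$. Lemma 3.2 gives the first inequality in (3). At most $4(L/s)^2$ boxes meet $\Lambda$, so
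$$\Big\|\max_{B_0}Y(B_0)\Big\|_k\le Ck(L/s)^{2/k}.$$
This gives the second inequality. $\square$

### 3.2. Building long chains.

The lower bounds are obtained by forcing $j$ concentric level lines and letting each of them move.

**Lemma 3.4.** *Let $j\ge1$ and $w\ge w_0$ be integers, and put $n=jw$ and $\Delta=w^{-7/4}/j$. Suppose that*
$$\tfrac12\le p_0<\dots<p_n\le\tfrac12+3w^{-3/4},\qquad p_{i+1}-p_i\ge\Delta.$$
*For any ball of radius $20jw$ in $\Lambda$, there is an event determined by its labels, of white noise probability at least $e^{-Cj^2}$, on which at least $cj^2w$ distinct shapes at the times $p_i$ contain the concentric ball of radius $10jw$. None of these shapes touches the frame.*

*Proof.* Take the center as the origin, and put $R_m=10w(j+m)$ for $0\le m<j$. Let $\mathcal C$ be the event that, for each $m$, there are two circuits around the origin:

- a circuit in $\{R_m<|x|\le R_m+w\}$ that is black at time $p_0$;
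- a circuit in $\{R_m+8w<|x|\le R_m+9w\}$ that is white at time $p_n$.

Each circuit can be assembled from $O(j)$ rectangle crossings. By (P3), the Harris inequality, and independence of the $2j$ annuli, $P(\mathcal C)\ge e^{-Cj^2}$.

On $\mathcal C$, choose the circuits by a fixed rule. Let $S_{m,i}$ be the filled black component of the $m$th black circuit at time $p_i$. The white circuits confine these components. Hence the $S_{m,i}$ are shapes, they increase with the lexicographic order of $(m,i)$, and they contain the ball of radius $10jw$. It will be shown that
$$P(S_{m,i}\ne S_{m,i+1}\mid\mathcal C)\ge c.\tag{5}$$

Consider the strip
$$W=\{x:0\le x_1<jw,\ R_m+4w<x_2\le R_m+5w\}.$$
Call $x\in W$ *exposed* if it is white at time $p_i$ and $G_{p_i}(x,w)$ holds. Let $K$ be the number of exposed bins. The norms of the bins in the black rectangle of $x$ lie in $(R_m-w,R_m+6w]$, and those in its white rectangle lie in $(R_m+3w,R_m+10w]$. Thus (1) applies. The label of $x$ is independent of $G_{p_i}(x,w)\cap\mathcal C$, so (P3) gives
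$$E(K\mid\mathcal C)\ge cjw^{7/4}.$$

On the other hand, $K$ is at most the sum of $V_{p_i}(B)$ over the $j$ squares of side $w$ that form $W$. This sum is independent of $\mathcal C$, and its $L^2$ norm is at most $Cjw^{7/4}$ by Lemma 2.5. The Paley–Zygmund inequality yields $P(K\ge c/\Delta\mid\mathcal C)\ge c$.

Condition on the colors at time $p_i$ and on the labels outside $W$. The exposed bins turn black by time $p_{i+1}$ independently, each with probability at least $\Delta$. When $K\ge c/\Delta$, at least one does so with probability at least $c$.

Let $x$ be such a bin. Its black path meets the $m$th black circuit, so $x\in S_{m,i+1}$. At time $p_i$ it is white and is joined by a white path to the $m$th white circuit, so $x\notin S_{m,i}$. This proves (5).

There are $j^2w$ pairs $(m,i)$ with $i<n$. By (5), a fixed positive fraction of them give strict inclusions with conditional probability at least $c$. $\square$

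### 3.3. White noise and random histograms.

**Theorem 3.5.** *For six connected white noise with $\beta=1/2$, $EH\asymp\sqrt N$. Moreover, for $1\le t\le c\sqrt N$,*
$$e^{-Ct^2}\le P(H\ge t\sqrt N)\le Ce^{-ct^2},\qquad P(H\le\sqrt N/t)\le Ce^{-ct^2}.$$

*Proof.* Use Theorem 3.3 with $\mathcal P=[0,1]$, so that $\psi(s)=s$. For $3\le k\le N$, the second sum in (3) is geometric with ratio at least $2^{1/3}$, and it is at most $CL/\sqrt k$. Hence
$$\|H\|_k\le C\sqrt k\,L.\tag{6}$$
This bounds $EH$. Markov's inequality, with $k$ a small multiple of $t^2$, gives the upper bound on $P(H\ge tL)$.

For the other inequalities, use Lemma 3.4 with $p_i=1/2+i\Delta$. The choice $j=\lceil Ct\rceil$ and $w=\lfloor L/(50j)\rfloor$ gives $P(H\ge tL)\ge e^{-Ct^2}$, and hence $EH\ge cL$.

Finally, let $t$ be large, and take $j=1$ and $w=\lceil CL/t\rceil$. Then $\Lambda$ contains at least $ct^2$ disjoint balls of radius $20w$. Each independently forces $H>L/t$ with probability at least $c$. Bounded values of $t$ are absorbed in the constant. $\square$

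The order $\sqrt N$ and the sub-Gaussian tail are also those of the height of a uniform random tree on $N$ vertices [1].

**Theorem 3.6.** *Consider a six connected random histogram framed at the Poisson median, with $\lambda=M/N\ge(\log N)^4$. Put $\ell=\min\{\sqrt N,\lambda^{2/7}\}$. Then*
$$E\bar D\asymp\ell,\qquad EH\asymp\ell\Big(\log\frac{e\sqrt N}{\ell}\Big)^{5/7}.$$

*Proof.* Use the labels of Lemma 2.3 and $\mathcal P=\{F(0),F(1),\dots\}$. By Stirling's formula, the gaps of $\mathcal P$ are at most $\lambda^{-1/2}$, and those within $[1/4,3/4]$ are at least $c\lambda^{-1/2}$. Put $u=L/\ell\ge1$.

*Upper bounds.* Equation (6) was derived from Theorem 3.3, so it holds for all admissible labels. This settles the case $\ell=L$. Suppose that $\ell=\lambda^{2/7}$, let $1\le k\le C\log N$, and put $v=(\lambda/k)^{2/7}$. Since $v\to\infty$, every $s>v$ satisfies $I_s\subset[1/4,3/4]$, and therefore
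$$\psi(s)\le\frac{C(1+\sqrt\lambda\,s^{-3/4})}{\sqrt k}=C\Big(k^{-1/2}+v(v/s)^{3/4}\Big).$$
The assumption on $\lambda$ gives $k^{-1/2}\log L\le v$. Hence $\sum_{s>v}\psi(s)\le Cv$. For $s\le v$, use $\psi(s)\le s$. With $k=1$, equation (3) now gives $ED(z)\le C\ell$.

Next take $k=\lceil3\log(eu)\rceil$. Then $(L/v)^{2/k}=u^{2/k}k^{4/(7k)}\le C$. The factor $(L/s)^{2/k}$ is thus at most $C$ for $s>v$ and at most $C(v/s)^{2/3}$ for $s\le v$. The second sum in (3) is at most $Cv$, so $EH\le Ckv=C\ell k^{5/7}$.

*Lower bounds.* The times required by Lemma 3.4 can be taken from $\mathcal P$ whenever $jw^{7/4}\le\sqrt\lambda$. Indeed, the gaps of $\mathcal P$ are then at most $\Delta$. Let $p_0$ be its first element not below $1/2$, and let $p_{i+1}$ be its first element not below $p_i+\Delta$. Then $p_n\le1/2+(2n+1)\Delta\le1/2+3w^{-3/4}$.

Choose
$$j=\big\lceil a\sqrt{\log(eu)}\big\rceil,\qquad w=\lfloor\varepsilon\ell j^{-4/7}\rfloor,$$
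where $a>0$ is so small that the probability in Lemma 3.4 is at least $c/u$, and $\varepsilon\in(0,1)$ is a small constant. Then $jw^{7/4}\le\sqrt\lambda$ and $w\to\infty$. Also $L/(jw)\ge uj^{-3/7}/\varepsilon\ge c\sqrt u/\varepsilon$.

One half of $\Lambda$ therefore contains at least $cu/\varepsilon^2$ disjoint balls of radius $20jw$. By admissibility, the event of Lemma 3.4 fails in all of them with probability at most $4e^{-c/\varepsilon^2}$. Fix $\varepsilon$ so that this is at most $1/2$. With probability at least $1/2$,
$$H\ge cj^2w\ge c\ell j^{10/7}\ge c\ell(\log(eu))^{5/7}.$$

For the mean depth, take $j=1$ and $w=\lfloor\varepsilon\ell\rfloor$. One half of $\Lambda$ contains at least $c(L/w)^2\ge c/\varepsilon^2$ disjoint balls of radius $20w$. By Chebyshev's inequality and admissibility, the event of Lemma 3.4 holds in a fixed positive fraction of them with probability at least $1-C\varepsilon^2$. In that case $cN$ bins have depth at least $cw$. A small fixed $\varepsilon$ gives $E\bar D\ge c\ell$. $\square$

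For example, if $\lambda=N^\alpha$ with fixed $0<\alpha<7/4$, the expected height has order $\lambda^{2/7}(\log N)^{5/7}$. Its order stops growing once $M$ reaches $N^{11/4}$.

### 3.4. The effect of the frame.

The lower bounds above use only shapes that do not touch the frame, and these shapes do not depend on the frame value. Theorems 3.5 and 3.6 therefore hold for every frame value if only such shapes are counted. The remaining shapes can change the order of the height.

**Theorem 3.7.** *For six connected white noise with a fixed frame label $\beta\in[0,1]\setminus\{1/2\}$,*
$$EH\asymp\sqrt N\log N$$
*for all sufficiently large $N$. The constants and the threshold on $N$ may depend on $\beta$.*

*Proof.* Shapes that do not touch the frame contribute at most $CL$ to $EH$. By Lemma 2.4 and (P2), the expected number of other shapes is at most
$$2\sum_{x\in\Lambda}\int_0^1P\big(T_p(x,d(x))\big)\,dp\le\sum_{x\in\Lambda}\frac{C}{1+d(x)}\le CL\log L.$$

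For the lower bound, assume by symmetry that $\beta>1/2$, and put $m=\lceil\sqrt L\rceil$. Choose $w_1\ge w_0$ with $2w_1^{-3/4}<\beta-1/2$. Consider the bins $x=(x_1,w+1)$ with $L/3\le x_1\le2L/3$ and $w_1\le w\le L^{1/4}$. Let $E_x$ be the event that $U_x-1/2\in[w^{-3/4},2w^{-3/4}]$ and that, at time $U_x$, a white path joins a neighbor of $x$ to row $1$ and a black path joins a neighbor of $x$ to row $2m$. Both paths must lie in $\Lambda\setminus\{x\}$ and within distance $8m$ of $x$.

Condition on $U_x=p$ in this interval, and use auxiliary independent labels outside $\Lambda$. Rotate $G_p(x,w)$ through a half turn, so that its black path goes up, and stop its white path at row $1$. For $n=2w,4w,8w,\dots$, up to the first $n\ge m$, require a horizontal black crossing of $x+[-n,n]\times[n,2n]$ and a vertical black crossing of $x+[-n,n]\times[n,4n]$. These crossings extend the black path to row $2m$.

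Each crossing has probability at least $\max\{c,1-Ce^{-cn/w}\}$, by (P3) at time $1/2$ and by (P1). By the Harris inequality, they all occur with probability at least $c$. Equation (1) and integration over $p$ give $P(E_x)\ge cw^{-1/4}w^{-3/4}=c/w$.

The number $J$ of events $E_x$ that occur thus satisfies $EJ\ge cL\log L$. Each event is independent of all but $O(L^{3/4})$ of the others, so $\operatorname{Var}J\le CL^{3/4}EJ$. Hence $J\ge cL\log L$ with probability tending to one.

Put $p_*=1/2+L^{-3/16}$. By (P1), with probability at least $1-CLe^{-cL^{1/4}}$, a path that is black at time $p_*$ crosses $[1,L]\times[m,2m]$ horizontally. For $p_*\le p<\beta$, let $S(p)$ be the filled black component of this path. The frame is white at these times, so the $S(p)$ form an increasing family of shapes.

On $E_x$, the black path from $x$ meets the crossing, so $x\in S(U_x)$. For $p_*\le p<U_x$, the bin $x$ is joined to the frame by a white path, so $x\notin S(p)$. Different bins give different shapes, and $H\ge J$. $\square$

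## 4. Arbitrary histograms.

The worst case follows from the coarea formula and the isoperimetric inequality. Gousseau and Morel [6] use the same pair of tools to relate the sizes of image components to the total variation.

**Theorem 4.1.** *Use either six connectivity or the eight and four connected convention of [5]. Every histogram on $\Lambda$ of mass $M\ge1$, framed by zeros, has $H\le\min\{N,(3M)^{2/3}\}$ and has at most $4M^{3/2}$ nested pairs of shapes. For all $L$ and $M$, some such histogram has $H\ge c\min\{N,M^{2/3}\}$.*

*Proof.* Let $S$ be a shape at the integer level $t$. There are at least $4\sqrt{|S|}$ horizontally or vertically adjacent pairs with $x\in S$ and $y\notin S$. For each pair, exactly one of $h(x)$ and $h(y)$ is at most $t$, and $S$ is the filled component of $x$ at that level. The triple $(x,y,t)$ therefore determines $S$. The number of such triples is at most the sum of $|h(x)-h(y)|$ over ordered adjacent pairs, which is at most $8M$. Hence
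$$\sum_S\sqrt{|S|}\le2M.\tag{7}$$

The $i$th shape of a chain has at least $i$ bins. Thus $H\le N$, and (7) gives $\frac23H^{3/2}\le2M$.

Equation (7) also shows that there are at most $2M$ shapes. Every shape is the filled component of one of its bins $x$ in $\{h\ge h(x)\}$ or $\{h\le h(x)\}$. A shape $S$ thus contains at most $\min\{2M,2|S|\}\le2\sqrt{M|S|}$ shapes. Summing with (7) bounds the number of nested pairs.

For the lower bound, let $R$ be the largest positive integer with $49R^3\le M$ and $12R+3\le L$. If there is none, then $\min\{N,M^{2/3}\}$ is bounded and $H\ge1$ suffices. Otherwise, take a central bin as the origin. For $R<j\le2R$, put $h=R$ on the ring $|x|=3j$, and put $h(i,3j+1)=i$ for $1\le i\le R$. This uses at most $49R^3$ objects, and the rest are placed at the origin. For $1\le t\le R$, the filled components of the rings in $\{h\ge t\}$ form a chain of $R^2$ distinct shapes. $\square$

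The three comparison loops of the meaningful mode algorithm in [5] run over nested pairs of shapes. With a zero frame they therefore make $O(M^{3/2})$ comparisons. The estimate in [5, equation (46)] is $O(M^4)$.

## 5. Conclusions.

The FLST tree of six connected noise is much shorter than the worst case permits. With a median frame and at least $(\log N)^4$ objects per bin, its expected mean depth grows as the $2/7$ power of the mean count until it reaches order $\sqrt N$. Rare concentric level lines contribute the additional $5/7$ power of a logarithm to the expected height. For white noise, moving the frame to another fixed quantile costs a full logarithm.

The corresponding statements for eight and four connected bins, the range $\lambda<(\log N)^4$, and the existence of a limit law for $H/\sqrt N$ are not settled here.

## Appendix.

### A.1. Proof of Lemma 2.5.

Put $g(x)=(1+\min\{s,d(x)\})^{-1/4}$ and $q(x,y)=(1+|x-y|)^{-1/4}$. With sums over $x\in B\cap\Lambda$, and for any $y$,
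$$\sum_x g(x)\le Cs^{7/4},\qquad\sum_xq(x,y)\le Cs^{7/4},\qquad\sum_xq(x,y)^2\le Cs^{3/2}.\tag{8}$$

For $x_1,\dots,x_k\in B\cap\Lambda$, let $\rho_i$ be the minimum of $s$, $d(x_i)$, and the numbers $\lfloor|x_i-x_j|/3\rfloor$ with $j\ne i$. The events $T_p(x_i,\rho_i)$ are sure or depend on disjoint balls, so they are independent. By (P2),
$$EV_p(B)^k\le C^k\sum_{x_1,\dots,x_k}\prod_{i=1}^k\Big(g(x_i)+\sum_{j\ne i}q(x_i,x_j)\Big).$$
Expanding the product gives $k^k$ terms. Each corresponds to a map of $\{1,\dots,k\}$ to itself, in which a fixed point stands for a factor $g$.

Fix such a map. Repeatedly sum over a variable whose index has no remaining preimage. By (8), each step costs $Cs^{7/4}$, and only cycles are left. A fixed point also costs $Cs^{7/4}$.

In a cycle of length $m\ge2$, summing over one variable costs $Cs^{3/2}$ by the Cauchy–Schwarz inequality. A path on $m-1$ vertices remains, and it costs $s^2(Cs^{7/4})^{m-2}$. The cycle thus contributes at most $(Cs^{7/4})^m$. Altogether, $EV_p(B)^k\le k^k(Cs^{7/4})^k$. $\square$

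### A.2. Proof of Lemma 3.1.

By the Cauchy–Schwarz and Jensen inequalities, it suffices to bound an exponential moment of each of $Q(B)$ and $Z(B)/s$, uniformly in $s$ and $B$.

At time $1/2$, a white circuit blocks all black crossings of $B$ with probability at least $c$. This follows from (P3) for large $s$ and is immediate for bounded $s$. By the BK inequality, $n$ disjoint black crossings have probability at most $(1-c)^n$. The same holds for white crossings, so $Q(B)$ has a uniform exponential tail.

If $I_s\not\subset[1/4,3/4]$, then $s$ is bounded in terms of $A$, and $Z(B)\le s^2$. Suppose that $I_s\subset[1/4,3/4]$, and reveal the colors as $p$ increases. Each white bin turns black at rate $1/(1-p)$, which is at most $4$ on $I_s$. The event $T_{U_x}(x,\cdot)$ does not involve $x$, so it is determined just before time $U_x$. Thus $Z(B)$ is the final value of a counting process with a continuous compensator, whose final value satisfies
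$$\Gamma\le4\int_{I_s}V_p(B)\,dp.$$

The exponential supermartingale of this process gives $E\exp(aZ(B)-(e^a-1)\Gamma)\le1$ for $a>0$. Take $a=2\eta/s$ with $0<\eta\le1/2$, so that $e^a-1\le2a$. The Cauchy–Schwarz and Jensen inequalities yield
$$\big(Ee^{\eta Z(B)/s}\big)^2\le Ee^{(e^a-1)\Gamma}\le\frac1{|I_s|}\int_{I_s}E\exp\big(32A\eta\,s^{-7/4}V_p(B)\big)\,dp.$$
By Lemma 2.5 and the exponential series, the right side is at most $2$ when $\eta$ is small in terms of $A$. $\square$
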